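# MINIMAX PROPERTIES OF KERNEL DENSITY ESTIMATES OVER CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

The minimax mean integrated square error of kernel estimates is compared with that of all estimates. The model is any convex class of densities which either is translation invariant on $R^d$ and satisfies a tail condition of every polynomial order, or is uniformly bounded and has a member bounded away from zero. (In the second case the kernel need not be of convolution type.) If one error is asymptotic to $c(\log n)^\gamma/n$, so is the other, with the same constant. In the invariant case the constant is explicit and the Fourier integral estimate attains it. If some estimate has error $O(n^{-\alpha})$, $\frac12<\alpha\le1$, a kernel estimate has error at most $n^{-(2-1/\alpha)+o(1)}$. For bounded models, and for invariant models with stretched exponential tails, the transition between these cases occurs at errors $n^{-1}\exp(c\sqrt{\log n})$. Invariant models on the line show that the exponent, the transition and the need for every polynomial order are sharp.

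*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Density estimation, kernel estimates, Fourier integral estimate, convex models, exact minimax constants.

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f\in L^2(R^d)$. A kernel estimate has the form $n^{-1}\sum K(x-X_i)$ with $K\in L^2$. The mean integrated square error (M.I.S.E.) of an estimate $\hat f$ is $E\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm. Write $\Phi_h(t)=\int e^{it\cdot x}h(x)\,dx$, and let $m$ be Lebesgue measure divided by $(2\pi)^d$. The Fourier integral estimate (F.I.E.) based on a symmetric set $S$ is the kernel estimate with $\Phi_K=1_S$.

Watson and Leadbetter (1963) found the least M.I.S.E. of a kernel estimate. Davis (1977) proved that the F.I.E. attains it asymptotically when $\Phi_f$ decreases exponentially or has compact support, and attains its order when $\Phi_f$ decreases algebraically. These results leave open how much is lost by admitting only kernel estimates. That question must be asked of a class of densities. The bias and variance bounds for a kernel estimate are preserved by translation and mixing, so it is natural to take a class closed under both operations.

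A *translation model* is a convex class $\mathcal F$ of densities on $R^d$, bounded in $L^2$, which contains $f*P$ for every $f\in\mathcal F$ and every probability measure $P$. It is *generated* by $\mathcal G\subset\mathcal F$ if finite mixtures of translates of members of $\mathcal G$ are $L^2$ dense in $\mathcal F$. Let $\omega(x)=x^q$, $q>0$, or $\omega(x)=\exp(x^\xi)$, $0<\xi\le1$. The model is *local with weight* $\omega$ if, for some generating family, there are real $\phi\in L^1$ with $\int\phi=1$ and arbitrarily small $\|\phi\|$ such that

$$\sup_{g\in\mathcal G}\int\omega(|x|)\,|g-g*\phi|\,dx<\infty. \tag{1.1}$$

It is *local of every order* if one family $\mathcal G$ serves for all the weights $x^q$.

Condition (1.1) holds when $\sup_{\mathcal G}\int\omega(|x|)g\,dx<\infty$; take $\phi$ uniform on a large cube. It also holds for every $q$ when $\mathcal G$ consists of a Cauchy or other symmetric stable density. For if $\Phi_\phi$ is smooth, has small support and equals 1 near the origin, then $g-g*\phi$ is a Schwartz function.

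A second kind of model requires no invariance. A *bounded model* is a convex class of more than one density, with respect to a probability measure $\nu$ on any space, whose members are uniformly bounded and one of whose members is bounded away from zero. Here the norm is that of $L^2(\nu)$, and a kernel estimate has the form $n^{-1}\sum K(x,X_i)$ of Whittle (1958).

For either kind of model put

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2,$$

the infimum being over all estimates. Let $J_n$ be the same infimum over kernel estimates.

Section 2 proves a finite sample inequality between $R_n$ and $J_n$, with leading constant arbitrarily close to one. For models which are bounded or local of every order, Section 3 bounds the gap between the two rates, and Section 4 shows that $R_n\sim J_n$ whenever either is asymptotic to $c(\log n)^\gamma/n$. For translation models the common value is then

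$$n^{-1}\,m\Big\{t:\sup_{g\in\mathcal G}|\Phi_g(t)|^2>1/n\Big\}.$$

Section 5 determines, for bounded models and for the weights $\exp(x^\xi)$, how far the equivalence extends.

Exact constants are known for particular classes. These include ellipsoids (Efroimovich and Pinsker, 1982), densities with a given compact spectrum (Ibragimov and Khas'minskii, 1982), and classes of analytic densities (Schipper, 1996; Efromovich, 2008). For normal location mixtures the order of $R_n$ was found by Kim (2014) and Kim and Guntuboyina (2022). For general bounded convex classes, entropy determines $R_n$ up to a constant factor (Yang and Barron, 1999; Shrotriya and Neykov, 2022). In Gaussian noise, Donoho, Liu and MacGibbon (1990) showed that linear estimates are nearly minimax over orthosymmetric, quadratically convex sets, and that they can have the wrong rate over other convex sets. The results below give the exact constant with no such assumption on the shape of the class.

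**2. Comparison of the minimax errors.** For a translation model define

$$U_n=\inf_S\Big\{n^{-1}m(S)+\sup_{f\in\mathcal F}\int_{S^c}|\Phi_f|^2\,dm\Big\}, \tag{2.1}$$

where $S$ ranges over symmetric measurable sets. The expression in braces bounds the M.I.S.E. of the F.I.E. By convexity and $L^2$ continuity, the supremum may be restricted to a generating family. For a bounded model put $U_n=J_n$.

In both cases $0<R_n\le J_n\le U_n<\infty$. The first inequality holds because $\mathcal F$ contains two distinct densities which are not mutually singular. Write

$$r_n=nR_n,\qquad u_n=nU_n .$$

The sequences $J_n$ and $U_n$ are nonincreasing, and $u_n$ is nondecreasing.

LEMMA 2.1. *$U_n=O(J_n)$. If either $nJ_n$ or $u_n$ is slowly varying, then $J_n\sim U_n$.*

PROOF. Only translation models need be considered. Let $K$ have maximum M.I.S.E. $J$ at sample size $N$. Its integrated squared bias is at most $J$, and so is its integrated variance $(\|K\|^2-\|K*f\|^2)/N$. Convolving $f$ with increasingly diffuse normal laws gives $\|K\|^2\le NJ$. Now use $S=\{|1-\Phi_K|\le\eta\}$ in (2.1), where $0<\eta<1$. This gives

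$$u_n\le\{(1-\eta)^{-2}+\eta\}\,NJ_N\qquad\text{for } N\ge n/\eta^3,$$

and both assertions follow. ∎

THEOREM 2.1. *Let $\mathcal F$ be a bounded model, a translation model local with weight $x^q$, or a translation model local with weight $\exp(x^\xi)$. Put $\Lambda_n=1$, $n^{d/q}$ or $(\log 3n)^{d/\xi}$, respectively. For every $\varepsilon>0$ there is a constant $C$, depending on $\varepsilon$ and the model, such that for all $n\ge1$*

$$r_N\ge(1-\varepsilon)\,u_n\qquad\text{whenever } N\ge C\Lambda_n\,n\,u_n. \tag{2.2}$$

The proof selects finitely many directions in the model. Either they already make estimation hard enough, or they approximate all other directions and so yield a good kernel. Three lemmas are needed. The first uses the exchange argument from the theory of $D$-optimal designs, which goes back to Kiefer and Wolfowitz (1960). The second applies the van Trees inequality (Gill and Levit, 1995). The third uses the fibre description of shift invariant spaces, as in de Boor, DeVore and Ron (1994).

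For $h_1,\dots,h_k\in L^2$ let $Hv=\sum v_jh_j$, $v\in R^k$, and let $G=H^*H$ be the Gram matrix. A scalar added to an operator stands for that multiple of the identity.

LEMMA 2.2. *Let $\mathcal H$ be a nonempty bounded subset of $L^2$, $k\ge1$ and $\mu>0$. There are $h_1,\dots,h_k\in\mathcal H$ such that, with $\Delta=\operatorname{tr}G(G+\mu)^{-1}$, either $\Delta\ge k/3$ or*

$$\langle h,(HH^*+\mu)^{-1}h\rangle\le1\qquad\text{for all } h\in\mathcal H. \tag{2.3}$$

PROOF. Choose the $h_j$, with repetitions allowed, so that $\det(1+G/\mu)=\det(1+HH^*/\mu)$ is at least $\frac34$ of its supremum. Put $A=HH^*+\mu$. The numbers $l_j=\langle h_j,A^{-1}h_j\rangle$ sum to $\Delta$, so if $\Delta<k/3$ some $l_j<\frac13$. Replacing this $h_j$ by $h$ multiplies the determinant by

$$(1-l_j)\{1+\langle h,(A-h_j\otimes h_j)^{-1}h\rangle\}\ge\tfrac23\{1+\langle h,A^{-1}h\rangle\}.$$

The factor cannot exceed $\frac43$, which gives (2.3). ∎

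LEMMA 2.3. *Let $h_j=\frac12(f_j^+-f_j^-)$ with $f_j^\pm\in\mathcal F$, $j=1,\dots,k$. Let $f_0\in\mathcal F$ be bounded away from zero on a set $B$, and suppose $\int_{B^c}|h_j|\le\tau$ for all $j$. Let $I$ be the matrix with entries $\int_Bh_ih_j/f_0$. If $0<\eta<1$ and*

$$z\ge\frac{4\pi^2k^2}{\eta^2N}+\frac{2k\tau}{\eta}, \tag{2.4}$$

*then $r_N\ge(1-\eta)\operatorname{tr}G(I+z)^{-1}$.*

PROOF. Put $\beta=\eta/(2k)$. For $\theta\in[-\beta,\beta]^k$ the density

$$f_\theta=(1-\eta)f_0+\beta\sum_j(f_j^++f_j^-)+H\theta$$

is a convex combination of members of $\mathcal F$. Moreover $f_\theta\ge(1-\eta)f_0+\beta\sum|h_j|$. Since $(Hv)^2\le(\sum|h_j|)(\sum v_j^2|h_j|)$, the Fisher information of one observation satisfies

$$v'I(\theta)v=\int\frac{(Hv)^2}{f_\theta}\le\frac{v'Iv}{1-\eta}+\frac{\tau}{\beta}|v|^2 .$$

Give the $\theta_j$ independent prior densities $\beta^{-1}\cos^2(\pi\theta_j/2\beta)$, each of which has information $\pi^2/\beta^2$. Orthogonal projection of an estimate $\hat f$ of finite risk onto the affine span of the $f_\theta$ gives a square integrable statistic $\hat\theta$ with

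$$\|\hat f-f_\theta\|^2\ge(\hat\theta-\theta)'G(\hat\theta-\theta).$$

(A generalized inverse is used if $G$ is singular.)

Let $\zeta$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the $N$ observations. Integration by parts shows that $E(\hat\theta-\theta)\zeta'$ is the identity. Also, in the order of symmetric matrices,

$$E\zeta\zeta'=N\,EI(\theta)+\pi^2/\beta^2\le N(I+z)/(1-\eta).$$

The matrix Cauchy–Schwarz inequality therefore gives

$$E(\hat\theta-\theta)(\hat\theta-\theta)'\ge(1-\eta)N^{-1}(I+z)^{-1}.$$

Multiply by $G$ and take the trace. ∎

Write $Q_M=[-M,M]^d$, and $|Q_M|$ for its volume.

LEMMA 2.4. *Let $E$ be a finite dimensional subspace of $L^2(R^d)$ and $0<\eta<1$. There is a symmetric set $S$ with*

$$m(S)\le\frac{\dim E}{(1-\eta)|Q_M|}$$

*such that every real $h\in L^2$ satisfies*

$$\int_{S^c}|\Phi_h|^2\,dm\le\frac2\eta\,\sup_{x\in Q_M}\operatorname{dist}(h(\cdot-x),E)^2 .$$

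PROOF. Let $\Gamma=(\pi/M)Z^d$ and $D=[0,\pi/M)^d$, so that $m(D)=1/|Q_M|$. For almost every $s\in D$ the sequence $h[s]=(\Phi_h(s+\gamma))_{\gamma\in\Gamma}$ lies in $l^2(\Gamma)$, and $\|h\|^2=\int_D|h[s]|^2\,dm$.

Take a basis $e_i$ of $E$, and let $P_s$ be the orthogonal projection onto the span of the $e_i[s]$. The Gram–Schmidt construction shows that $P_s$ is measurable in $s$. Let $p(s+\gamma)$ be its diagonal entry at $\gamma$. Then $0\le p\le1$ and $\int p\,dm\le\dim E/|Q_M|$.

For $h_x=h(\cdot-x)$,

$$\operatorname{dist}(h_x,E)^2\ge\int_D\langle(1-P_s)h_x[s],h_x[s]\rangle\,dm .$$

The $(\gamma,\gamma')$ term of the integrand contains the factor $e^{i(\gamma-\gamma')\cdot x}$. Its average over $x\in Q_M$ vanishes unless $\gamma=\gamma'$. Hence the average of the right side is $\int(1-p)|\Phi_h|^2\,dm$. Since $|\Phi_h|$ is even, the set

$$S=\{t:p(t)>1-\eta,\ p(-t)>1-\eta\}$$

has both required properties. ∎

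PROOF OF THEOREM 2.1. Fix $0<\eta<\frac14$. Constants may depend on $\eta$ and the model, but not on $n$ or $N$.

(i) *Translation models.* Choose $\phi$ satisfying (1.1) with $4\|\phi\|^2\le\eta u_1$. Then $S_0=\{|\Phi_\phi|>\frac12\}$ has $m(S_0)\le\eta u_n$. Put

$$\kappa=1+\|\phi\|_1,\qquad h_g=(g-g*\phi)/\kappa .$$

The measure $(\delta_0-\phi\,dx)/\kappa$ has mass zero and total variation one, so it is half the difference of two probability measures. Thus every translate of $h_g$ is half the difference of two members of $\mathcal F$.

Fix $g_0\in\mathcal G$, and put $L=C_0\Lambda_n^{1/d}$ and $\tau=\sup_g\int_{Q_L^c}|h_g|$. By (1.1), $C_0$ may be taken so large that for all $n$

$$n\tau\le\frac{\eta^4}{256\kappa^2},\qquad \int_{Q_L}g_0\ge1-\eta,\qquad L^du_1\ge1 .$$

Let $M=L/\eta$ and $B=Q_{M+L}$, and let $f_0$ be the convolution of $g_0$ with the uniform law on $Q_{M+2L}$. Then $f_0\ge1/W$ on $B$, where

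$$W=\frac{|Q_{M+2L}|}{1-\eta}=\frac{(1+2\eta)^d}{1-\eta}\,|Q_M| .$$

Apply Lemma 2.2 with

$$\mathcal H=\{h_g(\cdot-x):g\in\mathcal G,\ x\in Q_M\},\qquad k=\lceil3Wu_n\rceil,\qquad \mu=\frac{\eta^3U_n}{16\kappa^2}.$$

Since $k\le4Wu_n$, the second term of (2.4) is at most $W\mu/2$. So is the first, provided

$$N\ge2048\pi^2\kappa^2\eta^{-5}\,W\,n\,u_n .$$

This is a condition of the form in (2.2). As $I\le WG$, Lemma 2.3 with $z=W\mu$ gives

$$r_N\ge(1-\eta)\Delta/W. \tag{2.5}$$

If $\Delta\ge k/3$, then $r_N\ge(1-\eta)u_n$.

Otherwise (2.3) holds. Let $E$ be spanned by the eigenvectors of $HH^*$ whose eigenvalues exceed $\mu/\eta$. Each contributes more than $1/(1+\eta)$ to $\Delta$, so $\dim E\le(1+\eta)\Delta$. On the orthogonal complement of $E$ one has $HH^*+\mu\le2\mu/\eta$. Hence (2.3) gives $\operatorname{dist}(h,E)^2\le2\mu/\eta$ for all $h\in\mathcal H$.

Take $S$ from Lemma 2.4. Outside $S_0$ one has $|\Phi_g|\le2\kappa|\Phi_{h_g}|$, and therefore

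$$\int_{(S\cup S_0)^c}|\Phi_g|^2\,dm\le\frac{16\kappa^2\mu}{\eta^2}=\eta U_n,\qquad g\in\mathcal G .$$

Using $S\cup S_0$ in (2.1) gives

$$(1-2\eta)u_n\le m(S)\le\frac{(1+\eta)(1+2\eta)^d}{(1-\eta)^2}\,\frac{\Delta}{W}.$$

Together with (2.5), this proves (2.2) when $\eta$ is small enough.

(ii) *Bounded models.* Suppose that all members are at most $C_1$ and that $f_*\in\mathcal F$ is at least $c_1>0$. The convex class $\mathcal F'=(1-\eta)\mathcal F+\eta f_*$ is contained in $\mathcal F$, and its members are at least $b=\eta c_1<1$. Apply Lemma 2.2 with

$$\mathcal H=\tfrac12(\mathcal F-\mathcal F),\qquad k=\lceil3u_n/b\rceil,\qquad\mu=\frac{\eta bU_n}{4C_1}.$$

Write $\mathbf h=(h_1,\dots,h_k)'$, and for $f\in\mathcal F'$ put

$$I_f=\int\frac{\mathbf h\mathbf h'}{f}\,d\nu,\qquad\Psi(f)=\operatorname{tr}G(I_f+\mu)^{-1},\qquad\Psi^*=\sup_{\mathcal F'}\Psi .$$

Since $u_n\ge u_1>0$, one has $k^2/\mu=O(nu_n)$. Lemma 2.3, with $B$ the whole space, $\tau=0$ and $z=\mu$, gives

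$$r_N\ge(1-\eta)\Psi^*\qquad\text{for } N\ge Cnu_n. \tag{2.6}$$

Also $I_f+\mu\le(G+\mu)/b$, so $\Psi^*\ge b\Delta$. If $\Delta\ge k/3$, then $\Psi^*\ge u_n$ and (2.2) follows. Suppose therefore that (2.3) holds. For $f_0\in\mathcal F'$ consider the kernel estimate

$$\hat f=f_0+H(I_{f_0}+\mu)^{-1}\,\frac1n\sum_{i=1}^n\frac{\mathbf h(X_i)}{f_0(X_i)} .$$

To bound its bias, let $\|\cdot\|_0$ be the norm of $L^2(d\nu/f_0)$ and $H^\dagger$ the adjoint of $H$ for this norm. Put $T=H(H^\dagger H+\mu)^{-1}H^\dagger$. Since $H^\dagger f_0=0$, the bias at $f\in\mathcal F$ is $-2(1-T)h$, where $h=\frac12(f-f_0)\in\mathcal H$. The operator $T$ is self-adjoint on $L^2(d\nu/f_0)$, with $0\le T\le1$. Therefore

$$\begin{aligned}\|(1-T)h\|_0^2&\le\langle h,(1-T)h\rangle_0=\min_v\{\|h-Hv\|_0^2+\mu|v|^2\}\\&\le b^{-1}\min_v\{\|h-Hv\|^2+\mu|v|^2\}=b^{-1}\mu\langle h,(HH^*+\mu)^{-1}h\rangle\le\mu/b .\end{aligned}$$

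The integrated squared bias is thus at most $4C_1\mu/b=\eta U_n$.

The integrated variance is at most $\sigma(f)/n$, where

$$\sigma(f)=\int\|H(I_{f_0}+\mu)^{-1}\mathbf h(x)\|^2\,\frac{f(x)}{f_0(x)^2}\,d\nu(x).$$

Note that

$$\sigma(f_0)=\operatorname{tr}G(I_{f_0}+\mu)^{-1}I_{f_0}(I_{f_0}+\mu)^{-1}\le\Psi^* .$$

For $f'\in\mathcal F'$, the function $s\mapsto\Psi(f_0+s(f'-f_0))$ on $[0,1]$ has derivative $\sigma(f')-\sigma(f_0)$ at zero. For the present $n$ its second derivative is bounded uniformly in $f_0$ and $f'$, because all these densities lie between $b$ and $C_1$.

Choose $f_0$ with $\Psi(f_0)\ge\Psi^*-\delta^2$. Taylor's formula at $s=\delta$ then gives $\sigma(f')\le\Psi^*+O(\delta)$ uniformly in $f'$. Since $\sigma$ is linear and positive, $(1-\eta)\sigma(f)\le\Psi^*+O(\delta)$ for every $f\in\mathcal F$. Letting $\delta\to0$,

$$u_n\le\frac{\Psi^*}{1-\eta}+\eta u_n .$$

By (2.6), $r_N\ge(1-\eta)^3u_n$. ∎

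COROLLARY 2.1. *Let $\mathcal F$ be bounded or local of every order, and suppose $r_n=O(n^\delta)$ for every $\delta>0$. Then $u_n=n^{o(1)}$, and for every $\delta>0$*

$$u_n\le(1+o(1))\,r_N\qquad\text{uniformly in } N\ge n^{1+\delta}. \tag{2.7}$$

PROOF. The factor $\Lambda_n$ may be taken to be at most an arbitrarily small power of $n$. Since $u_n\le nu_1$, (2.2) applies with $N=n^3$ for large $n$, and so $u_n=n^{o(1)}$. It then applies to every $N\ge n^{1+\delta}$ for large $n$. ∎

**3. Errors which decrease algebraically.** Kernel estimates can have the wrong order over a convex model. For Besov classes on the line with $s>1$ derivatives in $L^1$, Donoho, Johnstone, Kerkyacharian and Picard (1996) showed that the best exponent is $\alpha=2s/(2s+1)$, while linear estimates attain only the exponent belonging to $s-\frac12$. That exponent equals $2-1/\alpha$. The next theorem shows that no model considered here loses more than this half derivative. For bounded models it parallels the inequality between widths and entropy numbers of convex sets in Li and Siegel (2024).

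THEOREM 3.1. *Suppose $R_n=O(n^{-\alpha})$, where $\frac12<\alpha\le1$. If $\mathcal F$ is bounded, then $J_n=O(n^{-(2-1/\alpha)})$. If $\mathcal F$ is local of every order, an F.I.E. has maximum M.I.S.E. at most $n^{-(2-1/\alpha)+o(1)}$.*

PROOF. Take $\varepsilon=\frac12$ and $N=\lceil C\Lambda_nnu_n\rceil$ in (2.2). Then $u_n=O((\Lambda_nnu_n)^{1-\alpha})$, so $u_n=O((\Lambda_nn)^{1/\alpha-1})$. Divide by $n$. ∎

One family of models on the line will show the sharpness of this and the later theorems. Let $w$ be a bounded even density such that $\Phi_w$ is supported in $[-\frac12,\frac12]$ and $\int e^{\sqrt{|x|}}w\,dx<\infty$. For instance, take $w$ proportional to $\prod_j(\sin c_jx/c_jx)^2$, where $c_j$ is a small multiple of $j^{-3/2}$.

Let $b(y)\in(0,1]$ be nonincreasing, with $b(y)=O(y^{-s})$ for some $s>0$, and let $L(y)\ge1$ be nondecreasing. For $y\ge2$ define the density

$$g_y(x)=(1-b(y))\,w(x)+\frac{b(y)}{L(y)}\,w\Big(\frac{x}{L(y)}\Big)(1+\cos yx).$$

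Let $\mathcal F(b,L)$ consist of the finite mixtures of the densities $g_y*P$. It is a translation model generated by the $g_y$. When $L\equiv1$ it is local with weight $e^{\sqrt x}$, and hence of every order. These models are analogues of the $l^1$ bodies of Donoho, Liu and MacGibbon (1990), and the nonlinear estimate below is the usual threshold rule.

LEMMA 3.1. *For the model $\mathcal F(b,L)$ there is a constant $c_2>0$ such that, for $\lambda\ge2$ and $0<\eta<1$,*

$$\min\Big\{\frac{(1-\eta)(\lambda-2)}{\pi},\ c_2\eta\,\frac{nb(\lambda)^2}{L(\lambda)}\Big\}\le u_n\le\frac{\lambda+1}{\pi}+\frac{nb(\lambda)^2}{L(\lambda)}. \tag{3.1}$$

*Moreover, uniformly in $\lambda$,*

$$r_n\le\frac{\lambda+1}{\pi}+3\,\frac{b(\lambda)}{L(\lambda)}\sqrt n\,\log n+o(1). \tag{3.2}$$

PROOF. For $t\ge1$,

$$\Phi_{g_y}(t)=\tfrac12b(y)\,\Phi_w(L(y)(t-y)).$$

Hence every $f$ in the model satisfies

$$\int_{|t|>\lambda+1}|\Phi_f|^j\,dm\le\frac{b(\lambda)^j}{L(\lambda)},\qquad j=1,2. \tag{3.3}$$

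The case $j=2$ gives the upper bound in (3.1).

Choose $c_0>0$ with $\Phi_w\ge\frac12$ on $[0,c_0]$, and cover $[2,\lambda]$ by consecutive intervals $[y,y+c_0/L(y)]$ with $2\le y\le\lambda$. If a symmetric set $S$ contains a fraction $1-\eta$ of each interval, then $m(S)\ge(1-\eta)(\lambda-2)/\pi$. If it does not, some $g_y$ has

$$\int_{S^c}|\Phi_{g_y}|^2\,dm\ge\frac{c_0\eta\,b(\lambda)^2}{32\pi L(\lambda)}.$$

This proves the lower bound.

For (3.2) let $\Phi_n$ be the sample characteristic function, $z=n^{-1/2}\log n$ and $\lambda_1=\lambda+1+n^{2/s}$. Estimate $\Phi_f(t)$ by $\Phi_n(t)$ for $|t|\le\lambda+1$, by $\Phi_n(t)1\{|\Phi_n(t)|>2z\}$ for $\lambda+1<|t|\le\lambda_1$, and by zero elsewhere.

The first range contributes at most $(\lambda+1)/(\pi n)$ to the M.I.S.E., and by (3.3) the last contributes $O(n^{-2})$. In the middle range, the squared error is at most $3z|\Phi_f(t)|$ when $|\Phi_n(t)-\Phi_f(t)|\le z$. By Hoeffding's inequality the contrary event has probability at most $4\exp(-(\log n)^2/4)$, and on it the squared error is at most 4. Integrating and using (3.3) with $j=1$ gives (3.2). ∎

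THEOREM 3.2. *For each $\frac12<\alpha<1$ there is a translation model on the line, local of every order, with $R_n\le n^{-\alpha+o(1)}$ and with $J_n$ of exact order $n^{-(2-1/\alpha)}$.*

PROOF. Take $L\equiv1$ and $b(y)=y^{-s}$, where $\alpha=(2s+1)/(2s+2)$. By (3.1) and Lemma 2.1, $J_n$ has order $n^{-2s/(2s+1)}=n^{-(2-1/\alpha)}$. In (3.2) take $\lambda=n^{1/(2s+2)}$. ∎

**4. Errors within a logarithmic factor of $1/n$.** Let $\ell$ be a positive function which is regularly varying at infinity with index $\gamma\ge0$. Examples are $cx^\gamma$ and $cx/\log x$. For a translation model with generating family $\mathcal G$ as in (1.1), put

$$a(t)=\sup_{g\in\mathcal G}|\Phi_g(t)|,\qquad V(x)=m\{t:a(t)^2>1/x\}.$$

THEOREM 4.1. *Let $\mathcal F$ be bounded or local of every order. Then the following are equivalent:*

(i) $R_n\sim\ell(\log n)/n$;

(ii) $J_n\sim\ell(\log n)/n$.

*For a translation model they are also equivalent to*

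(iii) $V(n)\sim\ell(\log n)$,

*and when they hold, the F.I.E. based on $\{t:a(t)^2>1/n\}$ is asymptotically minimax among all estimates.*

PROOF. By Lemma 2.1, (ii) is equivalent to

$$u_n\sim\ell(\log n). \tag{4.1}$$

Under either (i) or (4.1), Corollary 2.1 applies. If (i) holds, take $N=\lceil n^{1+\delta}\rceil$ in (2.7) to get

$$\limsup u_n/\ell(\log n)\le(1+\delta)^\gamma .$$

If (4.1) holds, take $n=\lfloor N^{1/(1+\delta)}\rfloor$ to get

$$\liminf r_N/\ell(\log N)\ge(1+\delta)^{-\gamma}.$$

Since $r_n\le u_n$ and $\delta$ is arbitrary, (i) and (4.1) are equivalent.

Now let $\mathcal F$ be a translation model. Using $S=\{a^2>1/n\}$ in (2.1) gives

$$u_n\le\int\min(1,na^2)\,dm=\int_0^\infty V(ne^y)e^{-y}\,dy. \tag{4.2}$$

The same integral bounds $n$ times the maximum M.I.S.E. of the stated F.I.E. In the other direction it will be shown that, if $u_n=n^{o(1)}$, then

$$V(n^{1-2\delta})\le(1+o(1))\,u_n,\qquad0<\delta<\tfrac12. \tag{4.3}$$

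Fix $0<\eta<1$ and an integer $q$ with $(1-\delta)(1+d/q)<1$. Choose $\phi$, $S_0$ and $h_g$ for the weight $x^q$ as in the proof of Theorem 2.1. The derivatives of $\Phi_{h_g}$ of order $q$ are bounded uniformly in $g$, and $|\Phi_{h_g}|\le|\Phi_g|$. Let $S$ attain (2.1) within a factor $1+\eta$, and put $e_n=U_n^{(1-\delta)/2}$, which tends to zero.

Partition $R^d$ into cubes of side $e_n^{2/q}$. If a cube $Q$ meets $\{a>e_n\}\setminus S_0$, some $g$ has $\sup_Q|\Phi_{h_g}|>e_n/(2\kappa)$. On $Q$ this function differs from a Taylor polynomial of degree less than $q$ by $O(e_n^2)$.

There is a constant $c>0$, depending only on $q,d,\eta$, such that

$$\int_A|P|^2\,dm\ge c\,m(Q)\sup_Q|P|^2$$

for every polynomial $P$ of degree less than $q$ and every $A\subset Q$ with $m(A)\ge\eta\,m(Q)$. Indeed, on the unit cube the infimum of the left side over $A$ is a continuous positive function on the compact set $\{\sup_Q|P|=1\}$.

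Thus $m(Q\setminus S)\ge\eta\,m(Q)$ would imply, for some $c'>0$ and all large $n$,

$$\int_{S^c}|\Phi_g|^2\,dm\ge c'e_n^{2+2d/q}=c'U_n^{(1-\delta)(1+d/q)}>2U_n,$$

contrary to the choice of $S$. So $S$ contains a fraction $1-\eta$ of each such cube, and

$$(1-\eta)\,(m\{a>e_n\}-\eta u_n)\le m(S)\le(1+\eta)u_n .$$

Since $e_n^2\le n^{-(1-2\delta)}$ for large $n$ and $\eta$ is arbitrary, (4.3) follows.

If (iii) holds, regular variation and dominated convergence show that the right side of (4.2) is asymptotic to $\ell(\log n)$. Then (4.2) and (4.3) give (4.1) and the assertion about the F.I.E.

Conversely, suppose (4.1) holds. By (4.3) and the monotonicity of $V$, $\limsup V(x)/\ell(\log x)\le1$. Splitting the last integral in (4.2) at $y=\delta\log n$ then gives $u_n\le V(n^{1+\delta})+o(1)$. Hence $\liminf V(x)/\ell(\log x)\ge1$, which proves (iii). ∎

The set $\{a^2>1/n\}$ is in effect Davis's choice of cutoff, applied to the envelope $a$. No monotonicity of $a$ is needed. If $\mathcal F$ is local of every order, $d=1$ and $\log a(t)\sim-\rho|t|^p$ with $\rho,p>0$, the theorem gives

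$$R_n\sim\frac1{\pi n}\Big(\frac{\log n}{2\rho}\Big)^{1/p}.$$

Thus the value obtained by Davis for kernel estimates is the minimax value for all estimates. This covers location mixtures of Cauchy, symmetric stable and logistic densities.

The generating family may be infinite. For example, take mixtures of normal densities on $R^d$ with arbitrary means and with covariances in a compact set $\mathcal C$ of positive definite matrices. Then

$$R_n\sim m\Big\{t:\min_{\Sigma\in\mathcal C}t'\Sigma t<1\Big\}\,\frac{(\log n)^{d/2}}{n}.$$

The bound (4.2) uses only the envelope. Under (iii), therefore, $R_n$ has the same asymptotic value for every larger class, convex or not, whose characteristic functions are bounded by a fixed multiple of $a$.

A tail condition of a single order preserves the rate, but need not preserve the constant.

THEOREM 4.2. *If a translation model is local with weight $x^q$ and $J_n\sim\ell(\log n)/n$, then*

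$$\liminf_{n\to\infty} R_n/J_n\ge\Big(\frac q{q+d}\Big)^\gamma .$$

*For every $q>0$ there is such a model on the line with*

$$J_n\sim\frac{\log n}{(2q+1)\pi n},\qquad\limsup_{n\to\infty}R_n/J_n\le\frac{2q+1}{2q+2}.$$

PROOF. By Lemma 2.1, $u_n\sim\ell(\log n)$. Apply (2.2) with $n=\lfloor N^{q/(q+d)-\delta}\rfloor$, and let $\delta$ and $\varepsilon$ tend to zero.

For the example take $\mathcal F(b,L)$ with $L(y)=e^y$ and $b(y)=e^{-qy}$. Then $\int|x|^qg_y\le3\int|x|^qw$, so the model is local with weight $x^q$. By (3.1), $u_n\sim\log n/((2q+1)\pi)$, and $J_n\sim U_n$ by Lemma 2.1. Finally use (3.2) with $\lambda=(1+\delta)\log n/(2q+2)$. ∎

**5. Errors of intermediate order.** It remains to locate the boundary between Sections 3 and 4. The next theorem assumes no regularity of the sequence $R_n$.

THEOREM 5.1. *Let $\mathcal F$ be bounded, or local with weight $\exp(x^\xi)$. Suppose*

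$$c=\limsup_{n\to\infty}\frac{\log(nR_n)}{\sqrt{\log n}}<\infty .$$

*Then*

$$\limsup_{X\to\infty}\frac1{\log X}\sum_{n\le X}\frac1n\log\frac{U_n}{R_n}\le\frac{c^2}2. \tag{5.1}$$

*In particular, $\limsup R_n/J_n\ge e^{-c^2/2}$. If $c=0$, then for each $\varepsilon>0$ the set of $n$ with $U_n>(1+\varepsilon)R_n$ has logarithmic density zero.*

PROOF. Corollary 2.1 gives $\log u_X\le(c+o(1))\sqrt{\log X}$. Fix $\varepsilon>0$, and write (2.2) in the form

$$\log r_N+\varepsilon\ge\log u_n\qquad\text{for } N\ge C\Lambda_nnu_n. \tag{5.2}$$

Taking $n=1$ shows that $\log r_N+\varepsilon\ge\log u_1$ for all but finitely many $N$. In particular $c\ge0$.

For $\log u_1<y\le\log u_X$ put

$$A_y=\{n\le X:\ \log r_n+\varepsilon<y\le\log u_n\}.$$

Let $n_y$ be the least $n$ with $u_n\ge e^y$. Then $2\le n_y\le X$, and since $U_n$ is nonincreasing, $u_{n_y}\le2u_{n_y-1}<2e^y$. By (5.2), $A_y\subset[n_y,\,2C\Lambda_Xe^yn_y)$. Hence, uniformly in $y$,

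$$\sum_{n\in A_y}\frac1n\le y+O(\log\log X).$$

Integration over $y$ gives

$$\sum_{n\le X}\frac1n\Big(\log\frac{u_n}{r_n}-\varepsilon\Big)\le O(1)+\int_{\log u_1}^{\log u_X}\{y+O(\log\log X)\}\,dy\le\Big(\frac{c^2}2+o(1)\Big)\log X .$$

Letting $\varepsilon\to0$ proves (5.1). The remaining assertions follow because $R_n\le J_n\le U_n$. ∎

THEOREM 5.2. *For every $c>0$ there is a translation model on the line, local with weight $e^{\sqrt x}$, such that*

$$\log(nR_n)\sim c\sqrt{\log n},\qquad\lim_{n\to\infty}R_n/J_n=e^{-c^2/2}.$$

PROOF. Take $\mathcal F(b,L)$ with $L\equiv1$ and $b(y)=\exp(-(\log y)^2/(2c^2))$. For large $n$ define $\lambda_n\ge2$ by $nb(\lambda_n)^2=\lambda_n$. Solving the quadratic equation in $\log\lambda_n$,

$$\log\lambda_n=c\sqrt{\log n}-\tfrac12c^2+o(1).$$

For every $\delta>0$, $b((1+\delta)y)/b(y)\to0$ as $y\to\infty$. So (3.1), with $\lambda=(1\pm\delta)\lambda_n$, gives $u_n\sim\lambda_n/\pi$. This sequence is slowly varying, and $J_n\sim U_n$ by Lemma 2.1.

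Next define $\lambda_n'\ge2$ by $b(\lambda_n')\sqrt n(\log n)^2=\lambda_n'$. Then

$$\log\lambda_n'=c\sqrt{\log n}-c^2+o(1),$$

and (3.2) gives $r_n\le(1+o(1))\lambda_n'/\pi$. Thus $\limsup r_n/u_n\le e^{-c^2/2}$.

For the reverse inequality take $n=\lfloor N/(u_N(\log N)^3)\rfloor$. Here $\Lambda_n=(\log3n)^2$, so for each $\varepsilon$ the bound (2.2) applies when $N$ is large. Since

$$\sqrt{\log n}=\sqrt{\log N}-\tfrac12c+o(1),$$

one has $u_n/u_N\to e^{-c^2/2}$. Therefore $\liminf r_N/u_N\ge e^{-c^2/2}$. ∎

**6. Summary.** For a convex model which is bounded, or translation invariant and local of every order, the size of the minimax error limits what can be gained by leaving the class of kernel estimates. If the error is asymptotic to $c(\log n)^\gamma/n$, nothing is gained, even in the constant. For translation models the Fourier integral estimate is then asymptotically minimax, and its error is read from the envelope of the characteristic functions. If the error is $O(n^{-\alpha})$ with $\frac12<\alpha\le1$, kernel estimates attain the exponent $2-1/\alpha$.

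For bounded models and for stretched exponential weights, full efficiency persists at almost all sample sizes, in logarithmic density, as long as $\log(nR_n)=o(\sqrt{\log n})$. When $\log(nR_n)\sim c\sqrt{\log n}$, the least possible limiting efficiency is $e^{-c^2/2}$. The estimates used here depend on the model; adaptation to an unknown model is not claimed.
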